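# Lookahead DPM-Solver: A Diffusion Solver That Loses Only an O(1/N) Fraction of the Information in N Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast solvers for diffusion probabilistic models (DPMs) use a number $N$ of function evaluations far below the dimension $D$. For general data, the published guarantees say nothing about a typical sample in this regime. We propose a training-free solver that queries the network one DPM-Solver-1 step ahead of its state, at Poisson-distributed log-SNR levels. For every data distribution with finite variance and every network, $N$ expected evaluations give
$$\mathrm{KL}(\text{sampler}\,\|\,\text{noised data})\le \frac{2\Lambda}{N-2\Lambda}\,\mathcal I+\mathcal E .$$
Here $\Lambda$ is the range of the half-log-SNR, $\mathcal I$ is the information carried by the sample, and $\mathcal E$ is the squared network error at the queries plus an initialization term. No dimension or smoothness constant appears. The information is controlled by the logarithm of the support size, or by the intrinsic dimension. We also prove that higher order cannot beat this rate. Even with exact scores, every solver with fixed coefficients has worst-case divergence $\Omega(D/N)$.

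## 1 Introduction

DPM-Solver [1] draws good images from a pre-trained DPM [2, 3] with 10 to 20 function evaluations (NFE), and this budget hardly changes between resolutions $32\times32$ and $256\times256$. Its convergence theorem does not explain why. The constants depend on derivatives of the noise predictor, and for general data these grow with the dimension.

Later guarantees for general data fall into two groups. The first makes the total variation error small. About $\sqrt D$ evaluations suffice for this [4, 5], and are necessary with approximate scores [6]. The second group bounds the *forward* divergence $\mathrm{KL}(\text{data}\|\text{sampler})$ by roughly $D/N$ [7, 8], or by versions with an information measure in place of $D$ [9, 10]. But a sampler that is correct with probability $e^{-K}$ and returns junk otherwise has forward divergence at most $K$. When $K$ is large, such a bound allows almost every sample to be wrong.

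In this work we bound the *reverse* divergence, which does certify samples. It is small only if the samples are both likely under the data and diverse. The difficulty is that the error must be averaged over the solver's own trajectory, which may be exponentially unlikely under the true diffusion. The martingale identities behind the forward bounds are then unavailable.

We replace them by a cancellation. Keeping an old prediction has a running cost, which the heat equation determines exactly. If the network is queried at a lookahead point, refreshing the prediction gives a gain proportional to that cost. On a Poisson grid of the right rate, the two cancel in expectation.

The resulting solver loses at most a fraction $2\Lambda/(N-2\Lambda)$ of the information in its samples (Theorem 3.2). This relative form matters for structured data. If the data have a few hundred nats of entropy in $10^5$ dimensions, a small error *per coordinate* can be achieved by repeating one image. Our bound instead forces the samples to have almost the full entropy. Theorem 4.1 shows that no solver with fixed coefficients, of any order, has a worst-case rate better than $1/N$.

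## 2 Diffusion Probabilistic Models

### 2.1 Forward Process

Let $x_0\sim\mu$ on $\mathbb R^D$ with $\mathbb E\|x_0\|^2<\infty$, and let $x_t=\alpha_tx_0+\sigma_t\epsilon$. As in [1], we use $\lambda=\log(\alpha_t/\sigma_t)$ as time. The variable $u=x_t/\sigma_t=e^\lambda x_0+\epsilon$ has density
$$q_\lambda(u)=(2\pi)^{-D/2}e^{-W_\lambda(u)},\qquad W_\lambda(u)=-\log\int e^{-\|u-e^\lambda x\|^2/2}\,\mu(dx)\ge0 .$$
Let $\pi_{\lambda,u}$ be the posterior law of $x_0$. Under it, let $\epsilon^*(u,\lambda)$ and $\Sigma$ be the mean and covariance of $u-e^\lambda x_0$. The function $W$ is smooth, and differentiation gives
$$\nabla W=\epsilon^*,\qquad \nabla^2W=I-\Sigma\preceq I,\qquad \partial_\lambda W=\operatorname{tr}\Sigma-\epsilon^*\cdot(u-\epsilon^*).\tag{2.1}$$
Bayes' formula gives
$$W_\lambda(u)=\mathrm{KL}(\pi_{\lambda,u}\|\mu)+\tfrac12\,\mathbb E_{\pi_{\lambda,u}}\|u-e^\lambda x_0\|^2 .\tag{2.2}$$
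A noise prediction model $\epsilon_\theta(u,\lambda)$ is any measurable approximation of $\epsilon^*$.

### 2.2 Diffusion ODEs and SDEs

In these variables the diffusion ODE is $du=(u-\epsilon^*)\,d\lambda$. A step of DPM-Solver-1 of length $h$, with noise estimate $z$, is
$$u\mapsto e^hu-(e^h-1)z.\tag{2.3}$$
The diffusion SDE is $du=(u-2\epsilon^*)\,d\lambda+\sqrt2\,dB$. We sample from $\lambda_{\min}$ to $\lambda_{\max}$ and write
$$\Lambda=\lambda_{\max}-\lambda_{\min},\qquad \gamma=e^{2\lambda_{\max}},\qquad q=q_{\lambda_{\max}}.$$
The law of a solver's output is denoted by $\nu$.

## 3 A Customized Solver for the Few-Step Regime

### 3.1 The Cost and the Gain of a Prediction

Suppose the solver holds a data prediction $a$, and hence a noise estimate $z=u-e^\lambda a$. While $a$ is frozen, the SDE with $z$ in place of $\epsilon^*$ is linear:
$$du=(u-2z)\,d\lambda+\sqrt2\,dB,\qquad dz=-z\,d\lambda+\sqrt2\,dB.\tag{3.1}$$
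Fix $h>0$ and put $r=e^h$. We use (2.3) to define a *lookahead point* $v$, and attach a potential to it:
$$v=ru-(r-1)z=e^{\lambda+h}a+z,\qquad \Xi=W_{\lambda+h}(v)+\frac{r-1}2\|z\|^2 .\tag{3.2}$$
In this section and Appendix A, $\epsilon^*$ and $\epsilon_\theta$ are evaluated at $(v,\lambda+h)$.

The first observation is that the posterior covariance drops out of the drift of $\Xi$. We have $dv=(v-2z)\,d\lambda+\sqrt2\,dB$. By (2.1), the Itô drift of $W_{\lambda+h}(v)$ is
$$\operatorname{tr}\Sigma-\epsilon^*\cdot(v-\epsilon^*)+\epsilon^*\cdot(v-2z)+D-\operatorname{tr}\Sigma=\|\epsilon^*-z\|^2+D-\|z\|^2 .$$
The drift of $\|z\|^2/2$ is $D-\|z\|^2$.

The second observation concerns a *refresh*, which leaves $u$ unchanged and replaces $a$ by the network's data prediction $e^{-(\lambda+h)}(v-\epsilon_\theta)$. Put $\delta=z-\epsilon_\theta$ and $\kappa=1-1/r$. The refresh sends $z$ to $z-\delta/r$ and $v$ to $v+\kappa\delta$. Since $\nabla^2W\preceq I$, the change in $\Xi$ is at most
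$$\kappa\,\epsilon^*\cdot\delta+\frac{\kappa^2}2\|\delta\|^2-\kappa\,z\cdot\delta+\frac{\kappa}{2r}\|\delta\|^2=\kappa\Big[(\epsilon^*-z)\cdot\delta+\frac12\|\delta\|^2\Big].$$
Completing the square gives the following statement.

**Proposition 3.1 (Cost and gain).** *Between refreshes, $\Xi$ has drift*
$$r\,(D-\|z\|^2)+\|\epsilon^*-z\|^2 .$$
*At a refresh, the change in $\Xi$ is at most*
$$\frac{1-e^{-h}}2\Big(\|\epsilon_\theta-\epsilon^*\|^2-\|\epsilon^*-z\|^2\Big).$$

The discretization error $\|\epsilon^*-z\|^2$ occurs in both expressions, with opposite signs. We never need to estimate it.

### 3.2 The Solver

The two occurrences cancel if refreshes arrive at rate $\rho=2/(1-e^{-h})$. Between refreshes we solve (3.1) exactly.

**Algorithm 1 (Lookahead DPM-Solver).**

1. Draw a Poisson process $\Pi=\{\lambda_1<\dots<\lambda_n\}$ of rate $\rho$ on $[\lambda_{\min},\lambda_{\max}]$. Set $\lambda_0=\lambda_{\min}$ and $\lambda_{n+1}=\lambda_{\max}$.
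2. Draw $u\sim\mathcal N(0,I)$ and set $z\gets u$.
3. For $i=1,\dots,n+1$, with $\Delta=\lambda_i-\lambda_{i-1}$ and a fresh $g\sim\mathcal N(0,I)$:
   - Set $z'\gets e^{-\Delta}z+\sqrt{1-e^{-2\Delta}}\,g$, then $u\gets e^\Delta(u-z)+z'$, then $z\gets z'$.
   - Set $v\gets e^hu-(e^h-1)z$.
   - If $i\le n$, set $z\gets(1-e^{-h})z+e^{-h}\epsilon_\theta(v,\lambda_i+h)$.
4. Return $u$.

To state the guarantee, we split the output into a clean point and noise. Given the final lookahead point $v$, draw $\tilde x\sim\pi_{\lambda_{\max}+h,\,v}$ and write
$$u=e^{\lambda_{\max}}\tilde x+\xi .$$
The point $\tilde x$ lies in the support of $\mu$ and is used only in the analysis. Define
$$K_{\rm data}=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\tilde x\mid\Pi)\,\|\,\mu\big),\qquad K_{\rm noise}=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\xi\mid\tilde x,\Pi)\,\|\,\mathcal N(0,I)\big),$$
and let $\mathcal I=I(u;\tilde x\mid\Pi)$ be the mutual information between the sample and its clean point. Finally, let $v_\lambda$ be the lookahead point along (3.1), and set
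$$\mathcal E=\int_{\lambda_{\min}}^{\lambda_{\max}}\mathbb E\big\|(\epsilon_\theta-\epsilon^*)(v_\lambda,\lambda+h)\big\|^2\,d\lambda+\frac12e^{2(\lambda_{\min}+h)}\,\mathbb E\|x_0\|^2 .$$
The integral is the excess maximum likelihood loss of [1, Appendix A.3], evaluated where the solver makes its queries.

**Theorem 3.2 (Relative information bound).** *For every $\mu$, every $h>0$ and every model with $\mathcal E<\infty$, the quantity $\mathcal I$ is finite and*
$$\mathrm{KL}(\nu\|q)\;\le\;K_{\rm data}+e^hK_{\rm noise}\;\le\;(e^h-1)\,\mathcal I+\mathcal E .$$

The proof is in Appendix A.

### 3.3 Step Size Schedule

The expected NFE is $N=\rho\Lambda$. A budget $N>2\Lambda$ therefore determines $h$, and
$$\eta:=e^h-1=\frac{2\Lambda}{N-2\Lambda}.$$
The information $\mathcal I$ can be bounded in terms of the data alone. Write $K=K_{\rm data}+K_{\rm noise}$, which also bounds $\mathrm{KL}(\nu\|q)$.

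**Corollary 3.3.**

1. *If $\mu$ is discrete, the cross-entropy of the clean samples is controlled by their own Shannon entropy:*
$$\mathbb E[-\log\mu(\tilde x)]\le(1+\eta)H(\tilde x)+\mathcal E.$$
*If $\mu$ has $M$ atoms, then $K\le\eta\log M+\mathcal E$.*
2. *If the support of $\mu$ is covered by $M$ balls of radius $R$, and $\eta\le\frac12$, then*
$$K\le2\eta\,(\log M+\gamma R^2)+2\mathcal E.$$
3. *If $\|x_0\|^2\le D$ almost surely, then $K\le\frac\eta2D\,\big(1+\log(1+\gamma)\big)+\mathcal E$.*

The proof is in Appendix B. For data on a compact $k$-dimensional manifold, part 2 with $R=\gamma^{-1/2}$ gives $K=O(\eta k\log\gamma+\mathcal E)$ as $\gamma\to\infty$. The solver does not need to know $k$.

The initialization term in $\mathcal E$ decays exponentially as $\lambda_{\min}$ decreases, so the scale of the data affects $N$ only logarithmically. The linear schedule in [1] has $\Lambda\approx10$, for which $N=220$ gives $\eta\approx0.1$.

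## 4 Comparison with Existing Fast Sampling Methods

### 4.1 High-Order Solvers

Call a solver *fixed linear* if it has the following form. It draws finitely many independent standard Gaussian vectors and queries the model at prescribed levels. Each query point, and the output, is a linear combination of the Gaussian vectors and the earlier replies. The levels and scalar coefficients do not depend on $D$ or $\mu$.

This class contains DPM-Solver-$k$ on any grid, linear multistep methods, DDPM, and stochastic Runge–Kutta methods with Gaussian increments. For smooth product data one expects an order-$k$ method to have divergence about $DN^{-2k}$. No such gain survives for general data.

**Theorem 4.1 (Order barrier).** *There is $c>0$, depending only on $\lambda_{\max}$, such that the following hold for every $N\ge1$.*

*(a) For every fixed linear solver with $N$ evaluations and all large $D$, some $\mu$ on $\{\pm1\}^D$ gives $\mathrm{KL}(\nu\|q)\ge cD/N$ with the exact predictor $\epsilon^*$.*

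*(b) For all large $D$ and every randomized adaptive algorithm with at most $N$ evaluations, some $\mu$ on $\{\pm1\}^D$ and some model give $\mathrm{KL}(\nu\|q)\ge cD/N^2$. The data prediction of this model is everywhere within $e^{-cD/N^2}$ of the exact one.*

The proof is in Appendix C. On the same class of data, with exact scores and $\lambda_{\min}=-\frac12\log N$, Corollary 3.3 gives $O(D\log N/N)$. So Algorithm 1 matches, up to a logarithm, the best rate that any fixed linear solver could have. It is itself fixed linear once its grid is drawn, but its guarantee averages over the grid.

The idea of hiding a random code of unknown rate is due to Xun and Price [6], and mixtures of codes of several rates appear in [4, 5]. In part (a) we give the codes exponentially decreasing weights. This hides them from exact queries and makes $N$ losses of size $D/N^2$ add up.

### 4.2 Other Convergence Guarantees

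Huang, Huang and Lin [11] analyze high-order Runge–Kutta solvers in total variation, with a step count polynomial in $D$. Gatmiry, Chen and Salim [12] replace $D$ by the squared radius of the support in units of the final noise. Chen et al. [4] obtain the square root of an intrinsic dimension. These results give stronger accuracy than ours, at a cost that grows with the complexity of the data. El Alaoui, Montanari and Sellke [13] obtain normalized Wasserstein guarantees for high-temperature spin glasses. We know of no published reverse-divergence bound for arbitrary data at a fixed NFE.

### 4.3 Lookahead Queries and Random Grids

DPM-Solver-2 [1] already evaluates the network at a point predicted by DPM-Solver-1. The closest schemes to ours are the forward-value samplers of Jiao et al. [14, 15]. Random evaluation times remove quadrature bias in the randomized midpoint method [16], and Poisson clocks give exact Lyapunov computations in continuized optimization [17]. The underlying principle is that Poisson arrivals see time averages [18]. Lemma A.2 is a form of the standard entropy bound for a Brownian motion with drift [19]. The new ingredient is the potential (3.2) and its cancellation in Proposition 3.1.

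## 5 Consequences for Sample Quality

We now translate the bound into properties of the samples.

**Corollary 5.1.**

1. *(Diversity.) If $\mu$ is uniform on $M$ points, then $H(\tilde x)\ge(\log M-\mathcal E)/(1+\eta)$.*
2. *(Rare events.) Every set $A$ with $0<q(A)<1$ satisfies $\nu(A)\le(K+\log2)/\log(1/q(A))$.*
3. *(Transport.) If $\mu$ satisfies $\mathcal W_2^2(\cdot,\mu)\le2C\,\mathrm{KL}(\cdot\|\mu)$, then*
$$\mathcal W_2\big(\mathrm{law}(\gamma^{-1/2}u),\mu\big)\le\sqrt{2CK}+\gamma^{-1/2}\big(\sqrt D+\sqrt{2K}\big).$$
4. *(Markov random fields.) Suppose that, under $\mu$, disjoint blocks of coordinates $B_1,\dots,B_m$ are conditionally independent given the remaining coordinates $O$. Then*
$$\sum_{i=1}^m\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\tilde x_{B_i}\mid\tilde x_O)\,\big\|\,\mu_{B_i}(\cdot\mid\tilde x_O)\big)\le K .$$

The proof is in Appendix B. For data in $[-1,1]^D$ and exact scores, part 3 gives Wasserstein error $\delta\sqrt D$ with $\widetilde O((1+C)/\delta^2)$ evaluations. It needs neither log-concavity nor a Lipschitz score.

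For part 4, take any nearest-neighbor field on an $L\times L$ lattice with $S$ states per site. Use the $\ell\times\ell$ blocks separated by single rows and columns. An average block then has the correct conditional law up to $O\big(\ell^2(\eta\log S+\mathcal E/L^2)\big)$ nats. This holds at every temperature, including critical ones, and uniformly in the resolution $L$.

## 6 Conclusions

We combined a DPM-Solver-1 lookahead with a Poisson grid in the log-SNR. The discretization error then cancels in expectation, whatever the data. The reverse divergence is at most a fraction $2\Lambda/(N-2\Lambda)$ of the information in the samples, plus the network and initialization errors. No fixed linear solver has a better worst-case exponent.

**Limitations.** The bound becomes useful at several dozen steps rather than ten, and we report no experiments. It concerns a stochastic solver and gives no upper bound for the unmodified DPM-Solver. A reverse divergence $K$ allows the sampler to restrict itself to a part of the data of mass $e^{-K}$. The network error is measured at the solver's queries rather than under $q_\lambda$. Some such requirement is to be expected, since a network accurate only under $q_\lambda$ can hide the data from any sampler with far fewer than $\sqrt D$ queries [6]. For arbitrary randomized algorithms we place the optimal exponent of $N$ between $1$ and $2$, but do not determine it.

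## Appendix A. Proof of Theorem 3.2

Realize Algorithm 1 as the process (3.1) with refreshes at the points of $\Pi$, where $\Pi$, $B$ and the initial point are independent. In this appendix $H$ is differential entropy, $H_0=\frac D2\log(2\pi e)$, and
$$S=\mathbb E\int_{\lambda_{\min}}^{\lambda_{\max}}\big(D-\|z_\lambda\|^2\big)\,d\lambda .$$

### A.1 The Potential

**Lemma A.1.** *$S$ is finite, and $\mathbb E\,\Xi_{\lambda_{\max}}\le rD/2+rS+\mathcal E$.*

*Proof.* Initially $v=z\sim\mathcal N(0,I)$. Jensen's inequality gives $W_\lambda(v)\le\frac12\int\|v-e^\lambda x\|^2\mu(dx)$, so
$$\mathbb E\,\Xi_{\lambda_{\min}}\le \frac{rD}2+\frac12e^{2(\lambda_{\min}+h)}\,\mathbb E\|x_0\|^2 .$$

Let $\tau_m$ be the first level at which $\int(\|\epsilon^*\|^2+\|z\|^2)\,d\lambda$ reaches $m$, or $\lambda_{\max}$ if there is none. Paths are piecewise continuous with finitely many jumps. Hence, almost surely, $\tau_m=\lambda_{\max}$ for all large $m$. By Itô's formula and Proposition 3.1,
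$$\begin{aligned}\Xi_{\tau_m}-\Xi_{\lambda_{\min}}\le{}&\int_{\lambda_{\min}}^{\tau_m}\Big[r(D-\|z\|^2)+\|\epsilon^*-z\|^2\Big]d\lambda+\sqrt2\int_{\lambda_{\min}}^{\tau_m}\big(\epsilon^*+(r-1)z\big)\cdot dB\\&+\frac1\rho\sum_{\lambda\in\Pi,\ \lambda\le\tau_m}\Big(\|\epsilon_\theta-\epsilon^*\|^2-\|\epsilon^*-z\|^2\Big),\end{aligned}$$
where the summands use the state just before each refresh.

The stochastic integral has mean zero. For a nonnegative predictable process $f$, the Poisson compensation formula reads $\mathbb E\sum_{\lambda\in\Pi}f_\lambda=\rho\,\mathbb E\int f_\lambda\,d\lambda$. So the two terms containing $\|\epsilon^*-z\|^2$ have the same finite expectation and cancel. Therefore
$$\mathbb E\,\Xi_{\tau_m}+r\,\mathbb E\int_{\lambda_{\min}}^{\tau_m}\|z\|^2\,d\lambda\le\frac{rD}2+rD\Lambda+\mathcal E .$$
Since $\Xi\ge0$, Fatou's lemma proves both claims. ∎

The process $u$ is continuous and solves the linear equation (3.1). So the lemma also gives $\mathbb E\sup_\lambda\|u_\lambda\|^2<\infty$.

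### A.2 The Entropy

**Lemma A.2.** *The output satisfies $H_0+S\le H(u\mid\Pi)<\infty$.*

*Proof.* Condition on $\Pi$. Almost surely, all the second moments below are then finite. Consider an interval of length $\Delta$ between consecutive levels of Algorithm 1. Let $(u,z)$ be the state at its start, after any refresh, and put $s^2=1-e^{-2\Delta}$. The value at its end is
$$u'=e^\Delta(u-z)+e^{-\Delta}z+sg,$$
with $g$ independent of $(u,z)$. Thus $H(u'\mid u)\ge\frac D2\log(2\pi es^2)$.

Also $u-e^{-\Delta}u'=s^2z-e^{-\Delta}sg$. Bounding the entropy of this vector by its cross-entropy against $\mathcal N(0,s^2I)$ gives
$$H(u\mid u')\le\frac D2\log(2\pi s^2)+\frac{s^2}2\,\mathbb E\|z\|^2+\frac{(1-s^2)D}2 .$$
Hence
$$H(u')-H(u)=H(u'\mid u)-H(u\mid u')\ge\frac{s^2}2\big(D-\mathbb E\|z\|^2\big).$$

By (3.1), the quantity $D-\mathbb E\|z_\lambda\|^2$ decays exponentially at rate $2$ within the interval. So the right side equals its integral over the interval. Summing over intervals and averaging over $\Pi$ gives the lower bound. Finiteness follows from the finite second moment. ∎

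### A.3 Completing the Proof

Let $(u,z,v)$ be the final state and $Y=e^{\lambda_{\max}}\tilde x$. By (3.2),
$$\xi=u-Y=\frac1r(v-rY)+\frac{r-1}r\,z .$$
Convexity gives $r\|\xi\|^2\le\|v-rY\|^2+(r-1)\|z\|^2$. Combining this with (2.2) at $(v,\lambda_{\max}+h)$,
$$\mathbb E\,\Xi_{\lambda_{\max}}\ge\mathbb E\,\mathrm{KL}(\pi_{\lambda_{\max}+h,\,v}\|\mu)+\frac r2\,\mathbb E\|\xi\|^2 .$$
By convexity of the divergence, the first term on the right is at least
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\tilde x\mid u,\Pi)\,\|\,\mu\big)=\mathcal I+K_{\rm data}.$$
So $\mathcal I$, $K_{\rm data}$ and $\mathbb E\|\xi\|^2$ are finite, and Lemmas A.1 and A.2 give
$$\mathcal I+K_{\rm data}+r\Big[\frac{\mathbb E\|\xi\|^2-D}2-\big(H(u\mid\Pi)-H_0\big)\Big]\le\mathcal E .$$

Since $H(\xi\mid\tilde x,\Pi)=H(u\mid\Pi)-\mathcal I$, the bracket equals $K_{\rm noise}-\mathcal I$. This proves
$$K_{\rm data}+rK_{\rm noise}\le(r-1)\,\mathcal I+\mathcal E .$$

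Finally, $K_{\rm data}+K_{\rm noise}$ is the average over $\Pi$ of the divergence of $(\tilde x,\xi)$ from $\mu\otimes\mathcal N(0,I)$. By convexity and data processing, it is at least $\mathrm{KL}(\nu\|q)$. ∎

## Appendix B. Proofs of the Corollaries

### B.1 Proof of Corollary 3.3

*Part 1.* Use $\mathcal I\le H(\tilde x\mid\Pi)\le H(\tilde x)$ and $\mathbb E[-\log\mu(\tilde x)]=K_{\rm data}+H(\tilde x\mid\Pi)$ in Theorem 3.2.

For the other parts, recall that $I(u;\tilde x)\le\mathbb E\,\mathrm{KL}(\mathrm{law}(u\mid\tilde x)\|Q)$ for every fixed law $Q$. We apply this conditionally on $\Pi$ and average. As before, $Y=\sqrt\gamma\,\tilde x$.

*Part 2.* Let $J$ be the index of the first ball containing $\tilde x$, and let $y_J$ be $\sqrt\gamma$ times its center. Conditioning also on $J$ and taking $Q=\mathcal N(y_J,I)$ gives
$$\mathcal I\le\log M+K_{\rm noise}+\mathbb E[\xi\cdot(Y-y_J)]+\tfrac12\gamma R^2 .$$
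A law with mean $b$ has divergence at least $\|b\|^2/2$ from $\mathcal N(0,I)$. Hence $\mathbb E[\xi\cdot(Y-y_J)]\le K_{\rm noise}+\frac12\gamma R^2$. Theorem 3.2 now yields
$$K_{\rm data}+(1-\eta)K_{\rm noise}\le\eta(\log M+\gamma R^2)+\mathcal E .$$

*Part 3.* Taking $Q=\mathcal N(0,(1+\gamma)I)$ gives
$$\mathcal I\le K_{\rm noise}+\frac D2\log(1+\gamma)+\frac12\,\mathbb E\Big[\frac{\|\xi+Y\|^2}{1+\gamma}-\|\xi\|^2\Big].$$
Since $\|\xi+Y\|^2\le(1+\gamma)\|\xi\|^2+(1+\gamma^{-1})\|Y\|^2$, the last term is at most $D/2$. Substitute this in Theorem 3.2. ∎

### B.2 Proof of Corollary 5.1

Part 1 follows from the first inequality of Corollary 3.3. Part 2 follows from data processing through the indicator of $A$:
$$\mathrm{KL}(\nu\|q)\ge\nu(A)\log\frac1{q(A)}-\log2 .\tag{B.1}$$

For part 3, the hypothesis gives $\mathcal W_2(\mathrm{law}(\tilde x),\mu)\le\sqrt{2CK}$. The standard Gaussian satisfies the same inequality with $C=1$ [20], so $(\mathbb E\|\xi\|^2)^{1/2}\le\sqrt D+\sqrt{2K}$. Apply the triangle inequality.

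For part 4, the chain rule bounds by $K$ the divergence of the joint law of the blocks given $\tilde x_O$. The reference law is a product, and a divergence from a product is at least the sum of the marginal divergences. ∎

## Appendix C. Proof of Theorem 4.1

### C.1 Random Codes

Let $\mu_\varnothing$ be uniform on $\{\pm1\}^D$, and let $q_\varnothing$ be its noised density at level $\lambda_{\max}$. At a query $(u,\lambda)$ put $y=e^\lambda u$. The data prediction for $\mu_\varnothing$ is $\tanh y$, applied coordinatewise. Define the *information of the query* by
$$i(y)=\frac1D\sum_{c=1}^D\big(y_c\tanh y_c-\log\cosh y_c\big).$$
Each summand lies in $[0,\log2]$. Let $2J>0$ be the mean of $i(e^{\lambda_{\max}}u)$ under $q_\varnothing$. It depends only on $\lambda_{\max}$.

A *code of rate $R\in[0,\log 2]$* is the empirical law of $M=\lceil e^{RD}\rceil$ independent points $X_a\sim\mu_\varnothing$. Put
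$$L(x)=\prod_c(1+x_c\tanh y_c),\qquad Z=\frac1M\sum_aL(X_a),\qquad Z_c=\frac1M\sum_aL(X_a)X_{a,c}.$$
Then $Z$ is the ratio of the noised densities of the code and of $\mu_\varnothing$ at the query. The data prediction of the code is $(Z_c/Z)_c$, and $|Z_c|\le Z$.

**Lemma C.1.** *Fix $y$ and let $g=|i(y)-R|$. With probability at least $1-8(D+1)e^{-g^2D/16}$ over the code:*

- *if $i(y)>R$, then $Z\le e^{-g^2D/8}$;*
- *if $i(y)<R$, then $|Z-1|$ and all $|Z_c-\tanh y_c|$ are at most $e^{-g^2D/8}$.*

*Proof.* Let
$$\psi(t)=\log\mathbb EL^{1+t}=\sum_c\big[\log\cosh((1+t)y_c)-(1+t)\log\cosh y_c\big].$$
Then $\psi(0)=0$ and $\psi'(0)=D\,i(y)$. Since $x^2/\cosh^2x\le\frac12$, we have $\psi''\le2D$ on $[-\frac12,\frac12]$. So $\psi(t)\le tD\,i(y)+t^2D$ there. Take $t=g/2$.

If $i(y)>R$, subadditivity of $x^{1-t}$ gives $\mathbb EZ^{1-t}\le M^te^{\psi(-t)}\le2e^{-g^2D/4}$.

If $i(y)<R$, we use the inequality of [21]: $\mathbb E|\sum_a\zeta_a|^p\le2\sum_a\mathbb E|\zeta_a|^p$ for independent centered $\zeta_a$ and $1\le p\le2$. It gives
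$$\mathbb E|Z-1|^{1+t}\le8M^{-t}e^{\psi(t)}\le8e^{-g^2D/4},$$
and the same bound for each $Z_c-\tanh y_c$. Markov's inequality and a union bound finish both cases. ∎

The *null run* of an algorithm is its run on the exact predictor of $\mu_\varnothing$. We treat its output as an extra query at level $\lambda_{\max}$. The null run is independent of all the codes drawn below.

### C.2 Proof of Part (a)

**The null run.** For a fixed linear solver, the coordinates of the null run are i.i.d., with a law that does not depend on $D$. So the informations of its queries converge in probability to constants $I_1,\dots,I_N$, and that of its output converges to a constant $I_{\rm out}$.

If $I_{\rm out}<J$, each output coordinate is at total variation distance at least $J$ from its target. Pinsker's inequality then gives divergence at least $2J^2D$ for $\mu=\mu_\varnothing$. So assume $I_{\rm out}\ge J$.

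**The data.** Put $\Delta=J/(4N)$ and $w=\Delta^2/64$. Divide $(0,J)$ into $2N$ open intervals of length $2\Delta$. At least $N$ of them contain none of $I_1,\dots,I_N$. Let $R_1<\dots<R_N$ be the midpoints of $N$ such intervals. Draw independent codes $\mu_j$ of rate $R_j$, set $\mu_{N+1}=\mu_\varnothing$, and let
$$\mu\ \propto\ \sum_{j=1}^{N+1}e^{-jwD}\mu_j .$$

**The codes are invisible.** Fix one of the $N+1$ points of the null run. Let $j^*$ be the first index for which $R_j$ exceeds its limiting information, with $j^*=N+1$ if there is none. With probability tending to one, its actual information is within $\Delta/2$ of the limit. The gap $g$ in Lemma C.1 is then at least $(j^*-j)\Delta/2$ for $j<j^*$, and at least $\Delta/2$ for $j^*\le j\le N$. So, with probability tending to one,
$$e^{-jwD}Z^{(j)}\le e^{-jwD-2(j^*-j)wD}\le e^{-(j^*+1)wD}\qquad(j<j^*),$$
$$|Z^{(j)}-1|\le e^{-2wD},\qquad|Z^{(j)}_c-\tanh y_c|\le e^{-2wD}\qquad(j\ge j^*).$$
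For $j=N+1$ the last two differences vanish.

The data prediction of $\mu$ is $\sum_je^{-jwD}Z_c^{(j)}\big/\sum_je^{-jwD}Z^{(j)}$. It therefore differs from $\tanh y_c$ by $O(Ne^{-wD})$ in every coordinate. At the output we have $j^*=N+1$, and so $q/q_\varnothing\le(N+1)e^{-NwD}$ there.

**The true run.** Run the solver on $\mu$ with the same Gaussian vectors. By (2.1), the exact predictor at level $\lambda$ is $(1+e^{2\lambda}D)$-Lipschitz. By induction over the $N$ queries, the two runs differ by at most $\mathrm{poly}(D)\,e^{-wD}$ on the event above. The function $\log(q/q_\varnothing)$ is $2\sqrt{\gamma D}$-Lipschitz. Hence, with probability tending to one, the true output lies in
$$A=\{q\le(N+2)e^{-NwD}q_\varnothing\},\qquad\text{and}\qquad q(A)\le(N+2)e^{-NwD}.$$

For large $D$, fix codes for which $\nu(A)\ge\frac12$. Then (B.1) gives
$$\mathrm{KL}(\nu\|q)\ge\tfrac12NwD-O_N(1)=\frac{J^2D}{2048\,N}-O_N(1).\qquad∎$$

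### C.3 Proof of Part (b)

Put $\Delta=J/(8(N+1))$ and $w=\Delta^2/16$. Draw $R$ uniformly from $[0,J]$, draw a code $\mu_1$ of rate $R$, and let $\mu\propto\mu_1+e^{-wD}\mu_\varnothing$. The model returns the prediction for $\mu_\varnothing$ wherever that data prediction is within $e^{-wD/2}$ of the exact one. Elsewhere it returns the exact prediction.

With probability at least $\frac34$, all $N+1$ informations of the null run are at distance at least $\Delta$ from $R$. Lemma C.1 is uniform in $y$. So, except with a further probability $o(1)$, the two data predictions differ by $O(\sqrt D\,e^{-wD})$ at every query of the null run. The true run then coincides with the null run. By the same lemma, its output lies in
$$A=\{q\le2e^{-wD}q_\varnothing\}\ \cup\ \{q\le2q_\varnothing\ \text{ and }\ i(e^{\lambda_{\max}}u)\le J\},$$
according to whether its information is above or below $R$.

Hoeffding's inequality gives $q_\varnothing(i\le J)\le e^{-2J^2D}\le e^{-wD}$, so $q(A)\le4e^{-wD}$. For large $D$, fix $R$ and a code with $\nu(A)\ge\frac12$. Then (B.1) gives $\mathrm{KL}(\nu\|q)\ge wD/2-2\log2$, where $w=J^2/(1024(N+1)^2)$. ∎
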